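\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lc}{\operatorname{lc}}
\newcommand{\CS}{\mathrm{CS}_n}
\newcommand{\CI}{\mathrm{CI}}
\newcommand{\sel}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cI}{\mathcal I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\N}{\mathsf N}

\begin{document}
\title{Limits of Selective Inference for Survey-Weighted Generalized Linear
Models: Hidden Truncation and Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the number $p$ of candidate regressors can be if a
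root-$n$ confidence interval must cover conditionally on the model chosen by
$\ell_1$-penalized likelihood. Regressors and model size are bounded, the
penalty is $C\sqrt{(\log 2p)/n}$, and coverage is required only for selection
events of nonvanishing probability. If $\sqrt n\ll\log p\ll n$ and many weak
regressors may be omitted, no such interval exists. In a sparse
survey-weighted logit whose true model is selected with probability tending to
one, every valid confidence set for the selected coefficient or its average
marginal effect contains any given local alternative above the truth with
asymptotic probability at least the nominal level. The exponent is sharp: in
regular stratified samples the truncated Gaussian interval is valid when
$\log p=o(\sqrt n)$. If the full regressor vector must be sub-Gaussian with
bounded eigenvalues, impossibility holds for $n^{3/4}\ll\log p\ll n$, for an
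unpenalized pseudo-true parameter.
\begin{description}
\item[Keywords:] Average Marginal Effect, Choice-based sampling, Growing
dimension, Logit, Lower bound, Selective Inference
\end{description}
\end{abstract}

\section{Introduction}

Selective inference (SI) reports confidence intervals that cover conditionally
on the selected model. It was developed for the Lasso by Lee et al.\ (2016)
and for generalized linear models (GLMs) by Taylor and Tibshirani (2018).
Jasiak and Tuvaandorj (2023), henceforth JT, prove its asymptotic validity for
pseudo-true parameters and average marginal effects (AMEs) in survey-weighted
GLMs. They point out that weights make the scores of the excluded regressors
correlated with the estimator, so that every excluded regressor can truncate
its distribution. Their theorem needs $p^2(\log 2p)^6/n\to0$ and a selection
probability bounded away from zero. They leave the case $p\ge n$ open.

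We ask how far any method can extend this guarantee. In Gaussian problems with
known covariance, conditioning on an almost certain event costs almost nothing
(Andrews, Kitagawa and McCloskey, 2024). One might therefore expect that
coverage given events of nonvanishing probability is always available at the
root-$n$ rate. We show that it is not.

The paper has three main results, all for bounded regressors, selected models
of bounded size, and the penalty used by JT. First, let
$\sqrt n\ll\log p\ll n$, and impose eigenvalue conditions only on small sets
of regressors. We construct a choice-based logit design in which every
conditionally valid confidence set has no local power in one direction and
cannot have root-$n$ length. The reason is that weak excluded regressors can
truncate the estimator at an arbitrary point, while noise regressors conceal
both the point and the existence of the truncation. Second, the same
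conclusion holds for an unpenalized parameter under JT's own distributional
assumptions when $n^{3/4}\ll\log p\ll n$. Third, the exponent in the first
result cannot be lowered: given an entrywise accurate covariance estimator,
JT's interval is valid for $\log p=o(\sqrt n)$.

The closest negative result is Theorem 12 of Tibshirani et al.\ (2018). It
shows that one statistic, the truncated Gaussian pivot, can fail in a
many-means problem when the log dimension grows faster than the number of
replications. Kivaranovic and Leeb (2021) show that intervals built from this
pivot can have infinite expected length. Leeb and P\"otscher (2006) show that
the conditional law of a post-selection estimator cannot be estimated
uniformly, which does not preclude root-$n$ intervals. P\"otscher (2009) shows
that honest confidence sets are large if they must contain a sparse estimator.
Our bounds apply to all confidence sets and concern their length in
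probability. They involve no rare selection event, and they hold in a range
where the Lasso recovers the true model.

On the positive side, Tian and Taylor (2017) treat the fixed-design Lasso
under a condition slightly stronger than $(\log p)^7=o(\sqrt n)$. Gaussian
approximation over rectangles in general requires $\log p=o(n^{1/3})$
(Chernozhukov et al., 2026), so our positive result uses a change of measure
instead. Its resampling steps are motivated by the sensitivity and
anti-concentration bounds for Boolean polytopes of Kane (2014) and O'Donnell,
Servedio and Tan (2019). The lower bounds use exponential tilting as in Bahadur
and Rao (1960), and the truncated second moment method from sparse signal
detection (Ingster, 1997; see also Donoho and Jin, 2004).

Section \ref{sec:model} sets out the model and two designs. Section
\ref{sec:SI} states the results and Section \ref{sec:conc} concludes. Proofs
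are in the Appendix.

\paragraph*{Notations and terminology}
Put $L=\log 2p$ and $\lc(x)=\log\cosh x$. The logistic and standard normal
CDFs are $\Lambda$ and $\Phi$, and $\N$ is the standard normal measure. The
norm $\|\cdot\|_\infty$ is the largest absolute entry. We write $a\ll b$ for
$a/b\to0$, $a\lesssim b$ for $a=O(b)$, and wpa 1 for ``with probability
approaching one''. A sign with parameter $v$ takes the values $\pm1$ with
probabilities proportional to $e^{\pm v}$, and is fair if $v=0$. The level
$\zeta\in(0,1)$ is fixed.

\section{Model}\label{sec:model}

The observations $(y_i,x_i,w_i)$, $i\le n$, form a triangular array, with
$x_i\in\mathbb R^{d+p}$ and survey weights $w_i$. Let $g(y,t)$ be the negative
log-likelihood at index $t$, with derivatives $\dot g,\ddot g$ in $t$. The
penalized estimator minimizes
\begin{equation}\label{eq:pml}
n^{-1}\sum_{i=1}^n w_i\,g(y_i,x_i'\theta)+\lambda\|\beta\|_1,\qquad
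\theta=(\alpha',\beta')'\in\mathbb R^{d+p},\qquad \lambda=C\sqrt{L/n},
\end{equation}
where $C>0$ is any fixed constant. Ties are broken by any measurable rule.

\paragraph*{Selected model and target.}
Fix a model $M\supseteq\{1,\dots,d\}$ and a sign vector $\mathtt s$. Let
$\sel$ be the event that \eqref{eq:pml} selects $M$ with signs $\mathtt s$.
The target is $\rho^*=\rho(\theta^*)$, where $\rho$ is a smooth functional and
$\theta^*\in\mathbb R^{|M|}$ minimizes $\sum_i\E[w_ig(y_i,x_{iM}'\theta)]$.
For $\theta\in\mathbb R^{|M|}$ define
\[
S(\theta)=-n^{-1}\sum_i w_ix_i\dot g(y_i,x_{iM}'\theta),\qquad
\hat H(\theta)=n^{-1}\sum_i w_ix_ix_i'\ddot g(y_i,x_{iM}'\theta).
\]
Let $\check\theta=(\check\alpha',\check\beta')'$ solve
$S_M(\check\theta)=v_M\equiv(0',\lambda\mathtt s')'$. In all our settings it
exists wpa 1, and the block $\hat H_M(\check\theta)$ is positive definite.
Stack the constraints in the vector
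\[
U=\sqrt n\,\bigl(-\mathrm{diag}(\mathtt s)\check\beta,\
S_{-M}(\check\theta)-\lambda\mathbf 1,\
-S_{-M}(\check\theta)-\lambda\mathbf 1\bigr).
\]
Whenever $\check\theta$ is as described, the Karush--Kuhn--Tucker conditions
give
\begin{equation}\label{eq:kkt}
\{U<0\}\subseteq\sel\subseteq\{U\le0\},
\end{equation}
and on $\sel$ the active block of the penalized estimator is $\check\theta$.

\paragraph*{Valid confidence sets.}
A confidence set $\CS$ is any jointly measurable, possibly randomized, subset
of $\mathbb R$ computed from the data. It may use knowledge of $\lambda$, $M$
and the sampling scheme. Its Lebesgue measure is $|\CS|$. For
$\varepsilon\in(0,1)$, call it \emph{$\varepsilon$-valid} over a class of
arrays if
\[
\liminf_n P[\rho^*\in\CS\mid\sel]\ge1-\zeta
\quad\text{for every array in the class with }\liminf_nP[\sel]\ge\varepsilon.
\]
Call it \emph{valid} if it is $\varepsilon$-valid for every $\varepsilon$.
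This is JT's guarantee, weakened to allow overcoverage.

\paragraph*{Two designs.}
Each example defines a baseline law $P_0$. All signs are independent of each
other and of the outcomes. The integers $G$ and $N$ are specified in the
Appendix.

\begin{example}[Choice-based sampling]\label{ex:cb}
The only unpenalized regressor is the constant. The first candidate is the
stratum dummy $z_i=1(i\le n_1)$, where $n_1=\lfloor n/2\rfloor$. In the
population $P[y=1\mid z]=\Lambda(-1+\beta z)$. Stratum $z=0$ is sampled at
random, with $w_i=1$. In stratum $z=1$, units with $y=1$ are sampled at half
the rate of the others, as in Manski and Lerman (1977). Thus
\[
P[y_i=1]=\Lambda(\beta-1-\log2),\qquad w_i=\tfrac34(1+y_i),\qquad i\le n_1 .
\]
Of the other candidates, $G$ equal $2Cz_i$ times a fair sign. The rest, called
fillers, equal $Cz_i/4$ times a fair sign. Under $P_0$, $\beta=1$, so the
logit is correctly specified with one nonzero slope. Take $M=\{1,2\}$ and
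$\mathtt s=1$. The target is the coefficient $\beta$, its AME
$\Lambda(\alpha+\beta)-\Lambda(\alpha)$, or the log odds $\alpha+\beta$. Put
$\rho_{n,h}=\rho(-1,1+3h/\sqrt n)$.
\end{example}

\begin{example}[Latent scales]\label{ex:ls}
The data are i.i.d., with $w_i=1$ and $P[y_i=1]=\Lambda(\alpha)$, and a logit
with an unpenalized constant is fitted. There are $G$ groups of $N$
candidates. Group $j$ has latent signs $\eta_{ij}$ with parameter $-6\ell$,
where $\ell=L/(16n)$. Each of its regressors equals $2C$ times a sum of
$1+y_i\eta_{ij}$ fresh fair signs. The remaining candidates are fillers, equal
to $C/4$ times a fair sign. Under $P_0$, $\alpha=0$. All pseudo-true slopes
are zero, although the full logit is misspecified. Take $M=\{1\}$ and
$\rho=\alpha$, and put $\rho_{n,h}=2h/\sqrt n$.
\end{example}

\section{Selective Inference}\label{sec:SI}

\subsection{Lower bounds for all confidence sets}

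Assumptions \ref{A1} and \ref{A2} are stated at the end of this section. The
important feature of Assumption \ref{A1} is that it restricts only the
selected regressors together with one excluded regressor at a time.

\begin{theorem}[Impossibility beyond $\sqrt n$]\label{thm:main}
Let $\sqrt n\ll L\ll n$. In Example \ref{ex:cb}, $P_0[\sel]\to1$, and the
following hold for each of the three targets. Here validity is required only
over arrays that satisfy Assumption \ref{A1}, use the sampling scheme of the
example, and have a correctly specified full logit model.
\begin{enumerate}
\item[(a)] If $\CS$ is $\varepsilon$-valid, then for every $h>0$
\begin{equation}\label{eq:env}
\limsup_nP_0[\rho_{n,h}\notin\CS]\le
\Phi\bigl(h+\Phi^{-1}(\zeta\varepsilon)\bigr)
+\zeta\bigl\{1-\Phi\bigl(h+\Phi^{-1}(\varepsilon)\bigr)\bigr\}.
\end{equation}
\item[(b)] If $\CS$ is valid, then for every $h>0$ and $D<\infty$
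\[
\liminf_nP_0[\rho_{n,h}\in\CS]\ge1-\zeta,\qquad
\liminf_nP_0[\sqrt n\,|\CS|>D]\ge1-\zeta .
\]
\end{enumerate}
The same holds if coverage is conditional on the model alone, without its
sign.
\end{theorem}

The alternatives in the proof have many small nonzero coefficients, and the
selected model omits them. The sub-Gaussian norm of their full regressor
vector diverges, which JT exclude. Excluding this does not remove the
obstruction in higher dimensions.

\begin{theorem}[Impossibility under joint sub-Gaussianity]\label{thm:sub}
Let $n^{3/4}\ll L\ll n$. In Example \ref{ex:ls}, $P_0[\sel]\to1$. Conclusions
(a) and (b) hold with validity required only over i.i.d.\ arrays that satisfy
Assumptions 1 and 3 of JT and in which the excluded scores have mean zero and
all scores are uncorrelated.
\end{theorem}

Both bounds are nearly attained by methods that ignore the form of the
selection event. An interval centered at the unpenalized refit, with
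half-length $a_n/\sqrt n$, is valid for any $a_n\to\infty$. So the rate in (b)
cannot be improved. A one-sided Wald interval with unconditional error
$\zeta\varepsilon$ is $\varepsilon$-valid. For $\alpha+\beta$ in Example
\ref{ex:cb} and $\alpha$ in Example \ref{ex:ls}, it attains the first term of
\eqref{eq:env}. For these targets, no use of the selection constraints can add
more than $\zeta$ to its local power at $P_0$.

\paragraph*{Hidden truncation.}
We outline the argument for Example \ref{ex:cb}. Let $q$ be the frequency of
$y=1$ in stratum $z=1$. Given the outcomes, a noise regressor violates its
constraint with a probability whose logarithm is approximately proportional to
$-L(1+q)^2/\{q(1-q)\}$. The factor $1+q$ comes from the weights, and it makes
this expression stationary at the sampling frequency $q=1/3$. For a weakly
relevant regressor the exponent is not stationary: moving $q$ by one standard
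error changes it by order $L/\sqrt n$. When $L\gg\sqrt n$, a large set of weak
regressors therefore turns $\sel$ into a hard upper bound on $q$, at a location
set by their number. Below that bound, they cannot be distinguished from the
more numerous noise regressors. Finally, a normal law is a mixture of
upper-truncated normal laws with any larger mean, so no larger mean can be
rejected. The design is a worst case: $G$ is chosen so that the largest noise
score lies just below $\lambda$.

\subsection{Asymptotic validity below the threshold}

We recall JT's interval. Let $\hat\rho$ be the sample counterpart of $\rho$,
with averaging terms $\upsilon_i$ as in Assumption \ref{A1}(d). For a
functional of $\theta$ alone, $\hat\rho=\rho$ and $\upsilon_i=0$. The one-step
estimator is
\[
\tilde\rho=\hat\rho(\check\theta)+\nabla\hat\rho(\check\theta)'
\hat H_M(\check\theta)^{-1}S_M(\check\theta).
\]
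Let $\omega_i$ be the centered version of
$(-w_ix_i'\dot g(y_i,x_{iM}'\theta^*),\upsilon_i)'$. Put
$\Omega=n^{-1}\sum_i\Var(\omega_i)$, $H=\E\hat H(\theta^*)$ and
\[
Q=\begin{bmatrix}\nabla\rho(\theta^*)'H_M^{-1}&0&1\\ H_M^{-1}&0&0\\
-H_{-M,M}H_M^{-1}&I&0\end{bmatrix},\qquad
\Sigma=Q\Omega Q',\qquad \sigma^2=\Sigma_{11}.
\]
Define $\hat Q,\hat\Sigma,\hat\sigma$ in the same way from
$\nabla\hat\rho(\check\theta)$, $\hat H(\check\theta)$ and an estimator
$\hat\Omega$. Let $A$ map $(a_\rho,a_\alpha,a_\beta,a_{-M})$ to
$(-\mathrm{diag}(\mathtt s)a_\beta,a_{-M},-a_{-M})$, and let $e_1$ be the first
unit vector. The estimated slopes and truncation window are
\[
\hat c=A\hat\Sigma e_1/\hat\sigma,\qquad
\hat\cJ=\{s\in\mathbb R:U+s\hat c\le0\}.
\]
Write $\Pi(x,I)=\N(I\cap(-\infty,x])/\N(I)$, set to zero if $\N(I)=0$. On
$\sel$, JT's interval is
\[
\CI=\bigl\{\tilde\rho-x\hat\sigma/\sqrt n:\
\zeta/2\le\Pi(x,x+\hat\cJ)\le1-\zeta/2\bigr\}.
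\]

\begin{theorem}[Validity up to $\sqrt n$]\label{thm:up}
Let Assumptions \ref{A1} and \ref{A2} hold, with $L\ll\sqrt n$ and
$\liminf_nP[\sel]>0$. Then $P[\rho^*\in\CI\mid\sel]\to1-\zeta$, and
$|\CI|=O_p(n^{-1/2})$ conditionally on $\sel$. If $P[\sel]\to1$, the endpoints
of $\CI$ are
$\tilde\rho\pm\Phi^{-1}(1-\zeta/2)\hat\sigma/\sqrt n+o_p(n^{-1/2})$.
\end{theorem}

No lower bound on the nonzero slopes is needed. For this particular interval
the rate is also necessary under JT's assumptions, for the simpler reason of
one-step bias.

\begin{proposition}[Failure at the boundary]\label{prop:bias}
Let $L/\sqrt n\to a\in(0,\infty]$ and $L\ll n$. There is a correctly specified
logit array satisfying Assumptions 1 and 3 of JT, with $|M|=2$ and
$P[\sel]\to1$, in which the coverage of $\CI$ computed with $\hat\Omega=\Omega$
has a limit below $1-\zeta$. The limit is zero if $a=\infty$.
\end{proposition}

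In the following conditions, all bounds are uniform in $i$ and $n$.

\begin{assumption}[Sampling and model]\label{A1}
(a) The observations are independent, $|M|$ and $\|x_i\|_\infty$ are bounded,
and $w_i$ is bounded above and away from zero.
(b) The function $g(y,\cdot)$ is convex and $\theta^*$ exists. Within a fixed
distance of $x_{iM}'\theta^*$, $\dot g$ and $\ddot g$ are bounded and
$\ddot g$ is Lipschitz.
(c) The eigenvalues of $H_M$, and of the principal blocks of $\Omega$ indexed
by $M\cup\{j\}$, $j\le d+p$, are bounded away from zero.
(d) On a fixed ball around $\theta^*$, $\nabla\rho$ is bounded and
$\nabla\hat\rho$ has Lipschitz constant $O_p(1)$. Moreover,
$\nabla\hat\rho(\theta^*)-\nabla\rho(\theta^*)=O_p(n^{-1/2})$, $\sigma$ is
bounded away from zero, and
$\sqrt n\{\hat\rho(\theta^*)-\rho^*\}=n^{-1/2}\sum_i\upsilon_i+o_p(1)$, where
$\upsilon_i$ is a bounded centered function of observation $i$.
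\end{assumption}

\begin{assumption}[Entrywise covariance estimation]\label{A2}
$\|\hat\Omega-\Omega\|_\infty=o_p(L^{-1/2})$.
\end{assumption}

JT verify (d) for logit AMEs. Their Assumption 1 allows growing $|M|$ and
sub-Gaussian $\upsilon_i$, but also bounds the sub-Gaussian norm of $x_i$, the
norm of $H$, and the eigenvalues of the full score covariance. Their
Assumption 3 bounds $P[\sel]$ and the nonzero entries of
$A\Sigma e_1/\sigma^2$ away from zero.

Assumption \ref{A2} is feasible throughout the range of Theorem \ref{thm:up}.
Suppose the data are i.i.d.\ within finitely many known strata with sizes of
order $n$, and $\rho$ is a functional of $\theta$ alone or a logit AME. The
plug-in values of the uncentered $\omega_i$ have uniform error $O_p(\lambda)$.
By Hoeffding's inequality and a union bound, their pooled within-stratum
covariance has entrywise error $O_p(\lambda)$. This is $o_p(L^{-1/2})$ when
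$L\ll\sqrt n$. Theorems \ref{thm:main} and \ref{thm:up} therefore apply to a
common class of stratified samples.

\section{Conclusion}\label{sec:conc}

For stratified samples satisfying Assumption \ref{A1}, conditionally valid
root-$n$ intervals exist when $\log p\ll\sqrt n$ and do not exist in general
when $\sqrt n\ll\log p\ll n$. Under JT's stronger distributional assumptions,
their interval stops at the same threshold, and every method fails when
$n^{3/4}\ll\log p\ll n$. We have not determined whether another method works
between $n^{1/2}$ and $n^{3/4}$ under those assumptions. Growing model size is
also left open. The lower bounds concern conditional coverage after
unrandomized selection, and they do not apply to sample splitting or to
unconditional guarantees.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Andrews, I., Kitagawa, T. and McCloskey, A. (2024). Inference on winners.
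\emph{Quarterly Journal of Economics} 139.

Bahadur, R. R. and Rao, R. R. (1960). On deviations of the sample mean.
\emph{Annals of Mathematical Statistics} 31.

Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp
high-dimensional Gaussian approximations over rectangles without covariance
restrictions. arXiv:2611.21474.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse
heterogeneous mixtures. \emph{Annals of Statistics} 32.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to
infinitely divisible distributions. \emph{Mathematical Methods of Statistics} 6.

Jasiak, J. and Tuvaandorj, P. (2023). Selective inference for survey-weighted
generalized linear models: Growing dimension and average marginal effects.
arXiv:2304.07855, revised version.

Kane, D. M. (2014). The average sensitivity of an intersection of half spaces.
\emph{Proceedings of STOC}.

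Kivaranovic, D. and Leeb, H. (2021). On the length of post-model-selection
confidence intervals conditional on polyhedral constraints. \emph{Journal of
the American Statistical Association} 116.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection
inference, with application to the lasso. \emph{Annals of Statistics} 44.

Leeb, H. and P\"otscher, B. M. (2006). Can one estimate the conditional
distribution of post-model-selection estimators? \emph{Annals of Statistics} 34.

Manski, C. F. and Lerman, S. R. (1977). The estimation of choice probabilities
from choice based samples. \emph{Econometrica} 45.

O'Donnell, R., Servedio, R. A. and Tan, L.-Y. (2019). Fooling polytopes.
\emph{Proceedings of STOC}. arXiv:1808.04035.

P\"otscher, B. M. (2009). Confidence sets based on sparse estimators are
necessarily large. \emph{Sankhy\=a A} 71.

Taylor, J. and Tibshirani, R. (2018). Post-selection inference for
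$\ell_1$-penalized likelihood models. \emph{Canadian Journal of Statistics} 46.

Tian, X. and Taylor, J. (2017). Asymptotics of selective inference.
\emph{Scandinavian Journal of Statistics} 44.

Tibshirani, R. J., Rinaldo, A., Tibshirani, R. and Wasserman, L. (2018).
Uniform asymptotic inference and the bootstrap after model selection.
\emph{Annals of Statistics} 46.
\par}

\appendix
\section{Proofs}

\subsection{Auxiliary results}

\begin{lemma}[Local bounds]\label{lem:BE}
Let $Y$ be a sum of independent, uniformly bounded variables with
$\Var Y\asymp n$, and let $n^{-1/2}\ll a\ll1$. Then
$\E e^{-a|Y-b|}\lesssim(a\sqrt n)^{-1}$ uniformly in $b$. If
$\E Y-b=O(\sqrt n)$, then also $P[0<Y-b<1/a]\gtrsim(a\sqrt n)^{-1}$.
\end{lemma}

\begin{proof}
By the Berry--Esseen theorem, the probability of an interval of length $1/a$
differs from its Gaussian counterpart by $O(n^{-1/2})=o((a\sqrt n)^{-1})$. The
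Gaussian probability is always $O((a\sqrt n)^{-1})$, and has exactly this order
within $O(\sqrt n)$ of the mean. This gives the second claim. Summing over
consecutive intervals gives the first.
\end{proof}

We treat the two examples together. Put
$(n_1,\pi_0,\sigma_0)=(\lfloor n/2\rfloor,1/3,3)$ in Example \ref{ex:cb} and
$(n,1/2,2)$ in Example \ref{ex:ls}, and let
\[
q=n_1^{-1}\sum_{i\le n_1}y_i,\qquad T=\sigma_0n_1(q-\pi_0)/\sqrt n .
\]
Under $P_0$, $T\Rightarrow N(0,1)$. Raising the log odds of
$y_1,\dots,y_{n_1}$ by $\sigma_0h/\sqrt n$ moves the target to $\rho_{n,h}$.
It multiplies the likelihood of the outcome vector $y$ by
\begin{equation}\label{eq:LR}
\exp\{hT-h^2/2+o(1)\},
\end{equation}
where the $o(1)$ is nonrandom.

In both examples $\check\theta$ depends on $y$ only. In Example \ref{ex:cb},
the penalized estimator restricted to $M$ converges to $(-1,1)$ under both laws
of $y$, and so does $\check\theta$. Hence the sign constraint holds wpa 1, and
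conditioning on the model alone is asymptotically the same as conditioning on
$\sel$. Weighted residuals are at most $3/2$ in absolute value, so Hoeffding's
inequality gives
\begin{equation}\label{eq:fill}
P\bigl[|S_j(\check\theta)|>3\lambda/4\text{ for some filler }j\mid y\bigr]
\le2pe^{-2L}\to0 .
\end{equation}

Given $y$, the other excluded regressors form $G$ independent \emph{units}. A
unit is one column in Example \ref{ex:cb}, and one group with its latent signs
in Example \ref{ex:ls}. Let $\nu_0$ be the law of a unit given $y$. We shall
specify a second conditional law $\nu_1$, and write $\cZ=d\nu_1/d\nu_0$. Let
$F$ be the event that $|S_j(\check\theta)|\ge\lambda$ for some regressor $j$ of
the unit, and define $F^\circ$ likewise with a strict inequality.

\begin{lemma}[Hidden truncation]\label{lem:hide}
Let $\Gamma,\Theta_0,\gamma,\kappa$ be nonrandom sequences with
$1\le\kappa\ll\gamma\ll\min(\Theta_0,\Gamma-\Theta_0)$, and put
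$\Theta=\Theta_0+\gamma T$. Suppose there is an event $B$ for a unit such that,
uniformly for $T$ in any bounded set,
\begin{equation}\label{eq:four}
\begin{aligned}
\nu_0(F)&\le e^{-\Gamma+O(\kappa)},&
\nu_1(F\cup B)&\le e^{-\Gamma+\Theta+O(\kappa)},\\
\int_{B^c}\cZ^2d\nu_0&\le e^{-\Gamma+2\Theta+O(\kappa)},\qquad&
\nu_1(F^\circ)&\ge e^{-\Gamma+\Theta-O(\kappa)}.
\end{aligned}
\end{equation}
Take $G=\lfloor\exp(\Gamma-\sqrt{\gamma\kappa})\rfloor$. Then
$P_0[\sel]\to1$.

Fix $h>0$ and $t\in\mathbb R$. Let
$k=\lceil\exp(\Gamma-\Theta_0-\gamma t)\rceil$, and form $k$ disjoint blocks of
$\lfloor G/k\rfloor$ units. An \emph{$(h,t)$-alternative} has the outcome law
\eqref{eq:LR} and gives one unit in each block the law $\nu_1$. Let $\bar P$ be
the uniform mixture of these alternatives. Then, uniformly over statistics
$0\le\varphi\le1$,
\begin{equation}\label{eq:hide}
\bar\E[\varphi1_{\sel}]=\E_0\bigl[\varphi\,e^{hT-h^2/2}1(T\le t)\bigr]+o(1).
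\end{equation}
\end{lemma}

\begin{proof}
Condition on $y$, with $T$ in a bounded set and the sign constraint satisfied.
Since $G\nu_0(F)\to0$, \eqref{eq:kkt} and \eqref{eq:fill} give
$P_0[\sel\mid y]\to1$. Fix $\delta>0$. If $T\ge t+\delta$, then
\[
\bar P[\sel\mid y]\le\exp\{-k\nu_1(F^\circ)\}
\le\exp\{-e^{\gamma\delta-O(\kappa)}\}\to0 .
\]
Now let $T\le t-\delta$. The likelihood ratio of a block is the average of
$\cZ$ over its units. Write it as $1+Y_1+Y_2$, where $Y_1$ and $Y_2$ are the
centered averages of $\cZ1_{B^c}$ and $\cZ1_B$. Since
$(\sqrt x-1)^2\le\min\{(x-1)^2,|x-1|\}$, the squared Hellinger distance for the
block is at most $\E_0[4Y_1^2+2|Y_2|\mid y]$. Blocks are independent under both
laws, and $G/k\to\infty$. So the total squared Hellinger distance is at most a
constant times
\[
\frac{k^2}{G}\int_{B^c}\cZ^2d\nu_0+k\nu_1(B)
\le e^{-2\gamma\delta+\sqrt{\gamma\kappa}+O(\kappa)}
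+e^{-\gamma\delta+O(\kappa)}\to0 .
\]
Therefore $\bar\E[\varphi1_\sel\mid y]=\E_0[\varphi\mid y]+o(1)$, uniformly.
Integrate over $y$ using \eqref{eq:LR}. Since $T\Rightarrow N(h,1)$ under
$\bar P$, letting $\delta\downarrow0$ and enlarging the bounded set gives
\eqref{eq:hide}.
\end{proof}

\begin{lemma}[Power bound]\label{lem:power}
Under the conditions of Lemma \ref{lem:hide}, conclusions (a) and (b) of
Theorem \ref{thm:main} hold for any class that contains every sequence of
$(h,t)$-alternatives, for all fixed $h>0$ and $t$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the probability, given the data, that
$\rho_{n,h}\notin\CS$. Let $f_n(t)$ be the expectation on the right of
\eqref{eq:hide}, and $\bar f_n(t)$ the same expectation with $\varphi=1$. Then
$f_n(t)\le\bar f_n(t)\to\Phi(t-h)$.

The events that bracket $\sel$ in \eqref{eq:kkt} are invariant under
permutations of the units, and the proof of \eqref{eq:hide} applies to both.
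Hence $P[\sel]\to\Phi(t-h)$ along every sequence of $(h,t)$-alternatives. Apply
$\varepsilon$-validity to the sequence that maximizes $\E[\varphi1_\sel]$ at
each $n$. This gives $\limsup f_n(t)\le\zeta\Phi(t-h)$ whenever
$\Phi(t-h)\ge\varepsilon$. Since $f_n$ is nondecreasing, for every $t$
\[
\limsup_nf_n(t)\le f(t)\equiv
\min\bigl\{\Phi(t-h),\ \zeta\max(\varepsilon,\Phi(t-h))\bigr\}.
\]
By Fubini's theorem, $\E_0\varphi=\int he^{h^2/2-ht}f_n(t)\,dt$. The same
integral equals one for $\bar f_n$ and for its limit. Fatou's lemma applied to
$\bar f_n-f_n$, followed by integration by parts, gives
\[
\limsup_n\E_0\varphi\le\int e^{h^2/2-ht}f'(t)\,dt .
\]
The integrand is $\Phi'(t)$ for $t<h+\Phi^{-1}(\zeta\varepsilon)$, is
$\zeta\Phi'(t)$ for $t>h+\Phi^{-1}(\varepsilon)$, and vanishes in between. This
proves (a). Letting $\varepsilon\downarrow0$ gives the first part of (b).

For the second part, let $\mu_n$ be the measure of
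$\{h\in[0,\bar h]:\rho_{n,h}\in\CS\}$. By Fatou's lemma,
$\liminf\E_0\mu_n\ge(1-\zeta)\bar h$. Since
$\E_0\mu_n\le D+\bar hP_0[\mu_n>D]$, we get
$\liminf P_0[\mu_n>D]\ge1-\zeta-D/\bar h$. For large $n$, each target has
$\sqrt n\,\partial\rho_{n,h}/\partial h\ge1/2$ on $[0,\bar h]$, so
$\sqrt n|\CS|\ge\mu_n/2$. Let $\bar h\to\infty$, and recall that $D$ is
arbitrary.
\end{proof}

It remains to verify \eqref{eq:four} and membership in the class. Each of the
next two proofs uses a scale $\ell$ with $n^{-1/4}\ll\ell\ll1$, and takes
$\kappa=1+\sqrt n\ell^3$. Each will have $\gamma\asymp\sqrt n\ell^2$ and
$\Theta_0\asymp\Gamma-\Theta_0\asymp n\ell^2$, as Lemma \ref{lem:hide}
requires. Estimates are uniform for $T$ in a bounded set, where
$q-\pi_0=O(n^{-1/2})=o(\ell)$. Primes denote derivatives in $q$.

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph*{Step 1: The constraints.}
Write the fitted probability in stratum $z=1$ as $2u/(1+u)$. The weighted
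residuals there equal $3(y_i-u)/\{2(1+u)\}$. The equation
$S_2(\check\theta)=\lambda$ gives
\[
u=q-\vartheta(1+q),\qquad \vartheta=\frac{2\lambda n}{3n_1+2\lambda n}.
\]
Put $\ell=\vartheta/(2C)$, so that $n_1\ell^2\sim2L/9$ and
$n^{-1/4}\ll\ell\ll1$. A column $2Cz_i\eta_i$ has score $\lambda R/b$, where
\[
R=\sum_{i\le n_1}\eta_i(y_i-u),\qquad b=n_1\ell(1+q).
\]
Thus $F=\{|R|\ge b\}$. Take $B=\{R\ge b\}$.

\paragraph*{Step 2: The alternatives.}
Let $u_0=1/3+O(\ell)$ be the value of $u$ at $q=1/3$. Under $\nu_1$, let the
$\eta_i$ be independent signs with parameters $4\ell(y_i-u_0)$. The
observations remain i.i.d.\ within strata. By Bayes' rule, each such column
adds $4\ell\eta_i$ plus a constant to the log odds in stratum $z=1$. So the
full logit is correctly specified. The law of $(y_i,w_i,x_{ij})$ converges to
its baseline law uniformly in $i$ and $j$. At the baseline, the blocks in
Assumption \ref{A1}(c) have positive definite limits, uniformly in $j$. Hence
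every sequence of alternatives belongs to the class in the theorem.

\paragraph*{Step 3: Tilting.}
Let $\tau=6\ell+O(\ell^2)$ solve
\[
\tfrac13(1-u_0)\tanh\{\tau(1-u_0)\}+\tfrac23u_0\tanh(\tau u_0)=\tfrac43\ell .
\]
For $m=0,1,2$, let $Q_m$ make the $\eta_i$ independent signs with parameters
$v_{y_i}$, where $v_y=\tau(y-u)+4m\ell(u-u_0)$. Multiplying the densities gives
\begin{equation}\label{eq:tilt1}
\cZ^m\,d\nu_0=
\exp\{\Xi_m(q)+m\Theta(q)-(\tau-4m\ell)(R-b)\}\,dQ_m,
\end{equation}
where
\begin{align*}
\Xi_m(q)&=n_1\{q\lc(v_1)+(1-q)\lc(v_0)\}-\tau b,\\
\Theta(q)&=4\ell b-n_1\{q\lc(4\ell(1-u_0))+(1-q)\lc(4\ell u_0)\}.
\end{align*}
The function $\Theta$ is affine in $q$, with
\[
\Theta_0\equiv\Theta(1/3)\sim(\tfrac{16}3-\tfrac{16}9)n_1\ell^2
=\tfrac{32}9n_1\ell^2,\qquad
\Theta'\sim(4-\tfrac83)n_1\ell^2 .
\]
So $\Theta=\Theta_0+\gamma T$ with $0<\gamma\asymp\sqrt n\ell^2$.

Next, $v_1=4\ell+O(\ell^2)$ and $v_0=-2\ell+O(\ell^2)$, and $v_1'=v_0'=O(\ell)$.
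Hence $q\tanh v_1+(1-q)\tanh v_0=O(\ell^2)$, and
\[
\Xi_m'=n_1\{\lc(v_1)-\lc(v_0)-\tau\ell+O(\ell^3)\}
=n_1\{(8-2-6)\ell^2+O(\ell^3)\}=O(n\ell^3).
\]
The value $\Xi_m(1/3)\sim-4n_1\ell^2$ does not depend on $m$. Define
$\Gamma=-\Xi_0(1/3)+\log(\ell\sqrt n)$. Then
$e^{\Xi_m(q)}/(\ell\sqrt n)=e^{-\Gamma+O(\kappa)}$ and
$\Gamma-\Theta_0\sim\frac49n_1\ell^2$. Also $\Gamma\sim8L/9$, so $G\le p-1$ for
large $n$.

\paragraph*{Step 4: Verification of \eqref{eq:four}.}
Under $Q_m$, $\Var R\asymp n$. The difference $\E R-b$ vanishes at $q=1/3$ by
the choice of $\tau$, and its derivative is $O(n\ell)$, so it is $o(\sqrt n)$.
The coefficients $\tau-4m\ell$ are asymptotic to $6\ell$, $2\ell$ and $-2\ell$.
Thus $e^{-(\tau-4m\ell)(R-b)}\le e^{-\ell|R-b|}$ on $B$ for $m=0,1$, and on
$B^c$ for $m=2$. For $m=1$ this factor is bounded below on $0<R-b<1/\ell$.
Lemma \ref{lem:BE} and \eqref{eq:tilt1} now give \eqref{eq:four}, apart from
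the contribution of $\{R\le-b\}$.

By symmetry, $\nu_0(R\le-b)=\nu_0(B)$. Under $\nu_1$, $R$ has positive mean, so
Hoeffding's inequality gives
\[
\nu_1(R\le-b)\le\exp\Bigl\{-\frac{b^2}{2\sum_{i\le n_1}(y_i-u)^2}\Bigr\}
=e^{-(4+o(1))n_1\ell^2}\ll e^{-\Gamma+\Theta}.
\]
Lemmas \ref{lem:hide} and \ref{lem:power} complete the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sub}}

\paragraph*{Step 1: The alternatives.}
Here $\ell=L/(16n)$, so $n^{-1/4}\ll\ell\ll1$. Under $\nu_1$, give the latent
signs parameter $-3\ell$ in place of $-6\ell$. Given the outcomes and latent
signs, the candidates are independent, symmetric and bounded. Hence $x_i$ has
bounded sub-Gaussian norm and the excluded scores have mean zero. Also, $H$ and
the score covariance are diagonal, with entries bounded above and away from
zero. In particular $A\Sigma e_1=0$. Every sequence of alternatives with
nonvanishing selection probability is therefore in the stated class.

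\paragraph*{Step 2: Reduction to the latent signs.}
For one group put $R=\sum_iy_i\eta_i$. Given $y$ and $\eta$, each of its
regressors has score $\lambda Y/\bar b$, where $\bar b=\sqrt{nL}/2$. Here $Y$
is a sum of $nq+R$ fair signs with coefficient $1-q$ and $n(1-q)$ fair signs
with coefficient $q$. Let $b_0=-\frac n2\tanh(2\ell)$, and let
$\tau\sim2\sqrt{L/n}$ solve $\frac12(n+b_0)\tanh(\tau/2)=\bar b$. Put
\[
\chi(q)=\lc\{\tau(1-q)\}\sim8\ell,\qquad b=b_0\,\chi(1/2)/\chi(q).
\]
Then
\[
\log\E[e^{\tau Y}\mid y,\eta]
=n\{q\lc(\tau(1-q))+(1-q)\lc(\tau q)\}+b_0\chi(1/2)+\chi(q)(R-b).
\]
The first term is symmetric about $q=1/2$ and has second derivative
$O(n\tau^2)$, so it is constant up to $o(1)$. Tilt $Y$ by $e^{\tau Y}$ and
apply Lemma \ref{lem:BE} with $a=\tau$. For a nonrandom $\Gamma_1\sim L/2$ and
all values of $R$, this gives
\[
P[|Y|\ge\bar b\mid y,\eta]\lesssim e^{-\Gamma_1+\chi(q)(R-b)}.
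\]
If $0<R-b<1/\ell$, then $R-b_0=o(\sqrt n)$ and the tilted mean of $Y$ is
$\bar b+o(\sqrt n)$. In that case Lemma \ref{lem:BE} also gives
$P[Y>\bar b\mid y,\eta]\gtrsim e^{-\Gamma_1}$. Take the group size
$N=\lceil e^{\Gamma_1}\rceil$. Then
\begin{equation}\label{eq:fire}
P[F\mid y,\eta]\lesssim\min\{1,e^{\chi(q)(R-b)}\},\qquad
P[F^\circ\mid y,\eta]\gtrsim1(0<R-b<1/\ell).
\end{equation}

\paragraph*{Step 3: Verification of \eqref{eq:four}.}
Only the $nq$ latent signs with $y_i=1$ affect the data, so discard the others.
Let $Q_*$ be the law of a unit when these signs have parameter $-2\ell$. For
$m=0,1,2$,
\begin{gather*}
\cZ^m\,d\nu_0=\exp\{\Xi(q)+m\tilde\Theta(q)-(4-3m)\ell(R-b)\}\,dQ_*,\\
\Xi(q)=-4\ell b+nq\{\lc(2\ell)-\lc(6\ell)\},\qquad
\tilde\Theta(q)=3\ell b+nq\{\lc(6\ell)-\lc(3\ell)\}.
\end{gather*}
Since $-\chi'/\chi=4+O(\ell)$, we have $b'=-4n\ell+O(n\ell^2)$. Therefore
\begin{align*}
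\Xi(1/2)&\sim-4n\ell^2,&\Xi'&=(16+2-18)n\ell^2+O(n\ell^3)=O(n\ell^3),\\
\tilde\Theta(1/2)&\sim\tfrac{15}4n\ell^2,&
\tilde\Theta'&=(-12+18-\tfrac92)n\ell^2+O(n\ell^3).
\end{align*}
Set $\Gamma=-\Xi(1/2)+\log(\ell\sqrt n)$, $\Theta_0=\tilde\Theta(1/2)$,
$\gamma=\frac34\sqrt n\ell^2$ and $B=\{R\ge b\}$. Then
$\tilde\Theta=\Theta_0+\gamma T+O(\kappa)$. Since $\Gamma=o(L)$, we have
$GN\le p$ for large $n$.

Under $Q_*$, $\Var R\asymp n$ and $\E R-b=o(\sqrt n)$. Because
$\chi\sim8\ell$, for $m=0,1$
\[
e^{-(4-3m)\ell(R-b)}\min\{1,e^{\chi(q)(R-b)}\}\le e^{-\ell|R-b|}.
\]
The minimum also dominates $1_B$. For $m=2$,
$e^{2\ell(R-b)}\le e^{-\ell|R-b|}$ on $B^c$. Lemma \ref{lem:BE} with $a=\ell$
and \eqref{eq:fire} give all four bounds in \eqref{eq:four}. Apply Lemmas
\ref{lem:hide} and \ref{lem:power}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:up}}

The symbols $T$ and $b$ are redefined in this proof. The rate condition means
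that $\sqrt n\lambda^2\to0$, and that $\lambda$ and $n^{-1/4}$ are both
$o(L^{-1/2})$.

\paragraph*{Step 1: Linearization.}
Near $\theta^*$, the entries of $\hat H$ are bounded and Lipschitz. At a
nonrandom point there, Hoeffding's inequality gives
$\|\hat H-\E\hat H\|_\infty=O_p(\lambda)$, with error $O_p(n^{-1/2})$ on the
block $M$. By local strong convexity, $\E S_M(\bar\theta)=v_M$ has a solution
$\bar\theta=\theta^*+O(\lambda)$, and wpa 1 $\check\theta$ exists with
$\check\theta-\bar\theta=O_p(n^{-1/2})$. Put $\bar H=\E\hat H(\bar\theta)$.
Taylor expansion at $\bar\theta$ gives, in maximum norm,
\begin{align*}
\check\theta-\bar\theta&=\bar H_M^{-1}\{S_M(\bar\theta)-v_M\}+O_p(n^{-1}),\\
S_{-M}(\check\theta)&=S_{-M}(\bar\theta)
-\bar H_{-M,M}(\check\theta-\bar\theta)+O_p(\lambda n^{-1/2}).
\end{align*}
Thus $U=W-b+O_p(\lambda)$, where $b$ is nonrandom and
$W=n^{-1/2}\sum_i\xi_i$ has at most $2p$ coordinates. The $\xi_i$ are
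independent, centered and bounded, and $\|\xi_i-AQ\omega_i\|_\infty=O(\lambda)$.
Each row of $AQ$ is supported on some $M\cup\{j\}$ and has norm bounded away
from zero. So $\Var W_j\gtrsim1$ by Assumption \ref{A1}(c).

Let $\psi_i=e_1'Q\omega_i/\sigma$, $T=n^{-1/2}\sum_i\psi_i$ and
$c=\operatorname{Cov}(W,T)=A\Sigma e_1/\sigma+O(\lambda)$. The rows of $Q$ and
$\hat Q-Q$ have $\ell_1$ norms $O(1)$ and $O_p(\lambda)$, uniformly. Assumption
\ref{A2} then gives
\begin{equation}\label{eq:lin}
\|U-W+b\|_\infty+\|\hat c-c\|_\infty=o_p(L^{-1/2}).
\end{equation}
Expanding $\hat\rho$ and $S_M$ between $\theta^*$ and $\check\theta$ gives
\[
\tilde\rho=\hat\rho(\theta^*)+\nabla\hat\rho(\check\theta)'
\hat H_M(\check\theta)^{-1}S_M(\theta^*)+O_p(\lambda^2).
\]
Hence $\hat T\equiv\sqrt n(\tilde\rho-\rho^*)/\hat\sigma=T+o_p(1)$.

\paragraph*{Step 2: Anti-concentration.}
Write $X$ for the data. Let $V(s)=\max_j(W_j+sc_j-b_j)$ and
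$\cJ=\{s:V(s)\le0\}$. Fix $s$, write $V=V(s)$, and let $J$ be a maximizing
index. For $r\in[1/n,1]$, replace each observation independently, with
probability $r$, by an independent copy. Call the resulting statistics
$W^\circ$ and $V^\circ$, and put $\Delta=W_J^\circ-(1-r)W_J$.

Given $X$, $\Delta$ is a centered sum of independent terms, with variance
$\asymp r$ and fourth moment $\lesssim r^2+r/n\lesssim r^2$. By H\"older's
inequality, $\E[\Delta_+\mid X]\ge2c_0\sqrt r$ for a constant $c_0>0$. Now
$V^\circ\ge V+\Delta-r\|W\|_\infty$, and $V^\circ$ has the law of $V$. Hence
\[
\E[(V+\Delta)_+-V_+]\le r\E\|W\|_\infty\lesssim r\sqrt L .
\]
Given $X$, the integrand has nonnegative mean by Jensen's inequality. This mean
is at least $c_0\sqrt r$ when $|V|\le c_0\sqrt r$. So
$P[|V|\le c_0\sqrt r]\lesssim\sqrt{rL}$.

It follows that wpa 1 a perturbation of size $o_p(L^{-1/2})$ leaves the strict
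sign of $V(s)$ unchanged. By \eqref{eq:kkt} and \eqref{eq:lin}, for each fixed
$s$, wpa 1,
\begin{equation}\label{eq:same}
1(s\in\hat\cJ)=1(s\in\cJ),\qquad 1_\sel=1(0\in\hat\cJ).
\end{equation}

\paragraph*{Step 3: Tilting shifts the window.}
Let $K$ bound $|\psi_i|$. Fix $t\ne0$ and put $r=K|t|/\sqrt n$. Form $X^t$ by
replacing each observation independently, with probability $r$, by a fresh draw
with density $1+\mathrm{sign}(t)\psi_i/K$ relative to its original law. The law
of $X^t$ then has density $\cZ_t=\prod_i(1+t\psi_i/\sqrt n)$. Mark its
statistics with a superscript $t$.

The vector $\Delta^t=W^t-W-tc$ has mean zero. Given $X$, and also given $X^t$,
the pairs of observations are independent across $i$, and each differs with
probability $O(n^{-1/2})$. Under either conditioning, each $\Delta^t_j$
therefore has variance $O(n^{-1/2})$. Its conditional mean is a centered sum of
$n$ independent terms of size $O(1/n)$. By Hoeffding's inequality, that mean is
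$O_p(\lambda)$ uniformly in $j$. Thus $\Delta^t_J=O_p(n^{-1/4})$ for any index
$J$ that is a function of $X$ alone or of $X^t$ alone.

Let $J$ and $J'$ attain $V(s+t)$ and $V^t(s)$. Then
\[
\Delta^t_J\le V^t(s)-V(s+t)\le\Delta^t_{J'} .
\]
By Step 2, for each fixed $s$, wpa 1,
\begin{equation}\label{eq:shift}
1(s\in\cJ^t)=1(s+t\in\cJ).
\end{equation}
Also $T^t=T+t+o_p(1)$ by Chebyshev's inequality.

\paragraph*{Step 4: The window is not short.}
Fix $0<|\delta|<1$ and let $A_t=\{t\in\cJ,\ t+\delta\notin\cJ\}$. For
$|t|\le1$, $\E\cZ_t^{-1}$ is bounded. The Cauchy--Schwarz inequality and
\eqref{eq:shift} give
\[
P[A_0]^2\lesssim\E[\cZ_t1_{A_0}]=P[A_t]+o(1).
\]
Since $\cJ$ is an interval, the events $A_t$, $t\in\delta\mathbb Z$, are
disjoint. Summing over those with $|t|\le1$ and using \eqref{eq:same} yields
\begin{equation}\label{eq:wide}
\limsup_nP\bigl[\sel,\ [-|\delta|,|\delta|]\not\subseteq\hat\cJ\bigr]
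\lesssim|\delta|^{1/2}.
\end{equation}

\paragraph*{Step 5: Asymptotic independence.}
Give intervals, modulo null sets, the metric $\N(I\triangle I')$. This space is
compact. Put $\cI=T+\cJ$, $\cI^t=T^t+\cJ^t$ and $\hat\cI=\hat T+\hat\cJ$.
Integrating \eqref{eq:same} and \eqref{eq:shift} over bounded sets of $s$ shows
that $\hat\cI$ and $\cI^t$ are both within $o_p(1)$ of $\cI$.

Take any subsequence along which $(T,\cI)\Rightarrow(T_\infty,\cI_\infty)$. The
densities $\cZ_t=e^{tT-t^2/2+o_p(1)}$ have bounded second moments. So, for
every continuous $f$ and every $t$,
\[
\E[e^{tT_\infty-t^2/2}f(\cI_\infty)]=\lim\E f(\cI^t)=\E f(\cI_\infty).
\]
By uniqueness of Laplace transforms, $T_\infty$ is standard normal and
independent of $\cI_\infty$.

\paragraph*{Step 6: Coverage and length.}
The maps $1(x\in I)$ and $\Pi(x,I)$ are continuous wherever $\N(I)>0$ and $x$
is not an endpoint of $I$. By \eqref{eq:wide} and tightness of $\hat T$,
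$\limsup_nP[\sel,\ \N(\hat\cI)<\delta]\to0$ as $\delta\downarrow0$. Hence,
along the subsequence, for every continuous $f$ on $[0,1]$,
\[
\E[1_\sel f(\Pi(\hat T,\hat\cI))]\to
\E[\N(\cI_\infty)]\int_0^1f(x)\,dx .
\]
Taking $f=1$ identifies the first factor as $\lim P[\sel]>0$. So the pivot is
asymptotically uniform given $\sel$, which proves coverage.

If $[-\delta,\delta]\subseteq\hat\cJ$ and $x\ge\delta$, then
\[
1-\Pi(x,x+\hat\cJ)\le\frac{1-\Phi(x)}{\delta\Phi'(x)}\le\frac1{\delta x},
\]
and symmetrically for $x\le-\delta$. Thus
$\sqrt n|\CI|\le4\hat\sigma/(\delta\zeta)$, and \eqref{eq:wide} gives the
length bound. If $P[\sel]\to1$, then $\N(\cI_\infty)=1$ almost surely, so the
endpoints of $\hat\cJ$ tend to $\mp\infty$ in probability. The function
$x\mapsto\Pi(x,x+\hat\cJ)$ is increasing (Lee et al., 2016) and then converges
to $\Phi$. This gives the last claim. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:bias}}

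Take unit weights, a constant, and a penalized fair sign $z_i$ with
$P[y_i=1\mid x_i]=\Lambda(z_i)$. Let every other candidate be $C/4$ times an
independent fair sign. The target is the slope in $M=\{1,2\}$, with
$\mathtt s=1$. The Hessian and score covariance are equal and diagonal, and the
only nonzero entry of $A\Sigma e_1/\sigma^2$ is $-1$.

As in \eqref{eq:fill}, wpa 1 all entries of $U$ are at most $-C\sqrt L/4$. So
$P[\sel]\to1$ and JT's Assumptions 1 and 3 hold. Since $\lambda\to0$, we have
$\hat\sigma\to\sigma$ in probability, and $\|\hat c\|_\infty$ is bounded wpa 1.
Hence wpa 1 $\hat\cJ$ contains a symmetric interval with length of order
$\sqrt L$.

Let $f=\Lambda^{-1}$, and let $n_\pm$ and $\bar y_\pm$ be the sizes and outcome
means of the cells $z=\pm1$. The fitted probabilities are
$\hat\mu_\pm=\bar y_\pm\mp\lambda n/(2n_\pm)$. The model is saturated, so
\begin{align*}
\tilde\rho&=\tfrac12\sum_\pm\pm\{f(\hat\mu_\pm)
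+f'(\hat\mu_\pm)(\bar y_\pm-\hat\mu_\pm)\}\\
&=\tfrac12\{f(\bar y_+)-f(\bar y_-)\}
-\{\tfrac12f''(\Lambda(1))+o_p(1)\}\lambda^2 .
\end{align*}
The first term is the maximum likelihood estimator. Thus $\hat T$ is an
asymptotically standard normal variable minus $(K_0+o_p(1))L/\sqrt n$, where
$K_0=C^2f''(\Lambda(1))/(2\sigma)>0$. Since $\hat T=o_p(\sqrt L)$, the pivot
equals $\Phi(\hat T)+o_p(1)$. The coverage therefore tends to
$P[|N(0,1)-K_0a|\le\Phi^{-1}(1-\zeta/2)]$. This is below $1-\zeta$, and is zero
for $a=\infty$. \hfill$\square$

\end{document}
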